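# A rank condition for asynchronous bipartite tracking of linear agents over signed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical discrete-time linear agents $(A,B)$ coupled by a common static gain, which may be tuned to the network and to the bound on the gaps between interactions. We ask which agents can achieve bipartite tracking on every structurally balanced, leader-rooted digraph under arbitrary clocks with bounded gaps. The relevant condition is that $\rho(A)\le1$ and $[\,d(A)\ \ B\,]$ has full row rank, where $d$ has one simple root at each eigenvalue of $A$ on the unit circle. In the first part we show that this condition is sufficient, even for uniformly jointly rooted switching topologies. In the second part we show that it is necessary for any number of inputs when the clocks govern sending, and for single-input agents when the clocks govern receiving. In particular, for a single-input harmonic oscillator there is one fixed digraph on which every static gain fails. Necessity for multi-input agents under receiver clocks is left open.

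## 1. Introduction

In a multi-agent system (MAS) on a structurally balanced signed network, the agents form two camps that cooperate internally and compete with each other [2]. Bipartite tracking means that one camp converges to the state of a leader and the other to its negative. In practice the agents do not share a clock, so a protocol should tolerate irregular and independent interaction instants.

Shi *et al.* [1] analyzed this asynchronous problem through products of sub-stochastic and super-stochastic matrices. They treated first-order agents, second-order agents, and general linear agents whose input matrix $B$ has full row rank. Their Remark 6.3 points out that the last class does not contain the second, so the two need separate arguments. This raises a question. *What do these agents have in common, and exactly which pairs $(A,B)$ can track asynchronously on every admissible network?*

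For synchronous interactions on a fixed digraph, Tuna [3] showed that neutrally stable agents need no full-rank assumption. For time-varying digraphs, Scardovi and Sepulchre [4] gave a static law for invertible $B$ and a dynamic law for stabilizable pairs. They also showed by simulation that particular static couplings fail for oscillators and double integrators. Qin *et al.* [5] used stochastic matrices when $B$ has full row rank, and Shi *et al.* [6] applied nonnegative matrix methods to asynchronous containment control. Other results restrict the network instead of $B$. Huang [7] and Zhang *et al.* [8] imposed a matrix inequality on the Laplacians, and Chen *et al.* [9] assumed undirected follower graphs in continuous time. Protocols for high-order agents under switching were given in [10, 11].

To our knowledge, none of these works characterizes the agents for which a suitable static gain exists. The difficulty is in the negative direction. One network must defeat all gains, including arbitrarily small gains that control different modes on widely separated time scales. The contributions of this paper are as follows.

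I) We introduce the rank condition (2.1), which covers both integrator chains and agents with $\rho(A)\le1$ and $B$ of full row rank. Under it we construct a static gain for asynchronous interactions and for uniformly jointly rooted switching topologies (Theorem 3.1).

II) When each agent's clock determines when it sends, we prove that (2.1) is necessary and sufficient, for all $(A,B)$ (Theorem 5.5). Thus one input is needed for each Jordan block of $A$ on the unit circle.

III) When each follower's clock determines when it receives, as in [1], we prove that (2.1) is necessary and sufficient for single-input agents (Theorem 6.4). Such an agent may have at most one distinct eigenvalue on the unit circle.

Section 2 fixes the model. Section 3 proves sufficiency. Sections 4–6 prove the necessity statements, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Matrix notations

We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|_\infty$ for the maximum absolute row sum, and $C_N$ for the cyclic shift of order $N$. A matrix or polynomial is Schur if its eigenvalues or roots lie in the open unit disc.

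Let $A\in\mathbb R^{p\times p}$ and $B\in\mathbb R^{p\times q}$. Let $\Lambda$ be the set of distinct eigenvalues of $A$ of modulus one, and put $d(z)=\prod_{\lambda\in\Lambda}(z-\lambda)$. The *rank condition* is
$$\rho(A)\le1,\qquad \operatorname{rank}\,[\,d(A)\ \ B\,]=p.\tag{2.1}$$

The left kernel of $d(A)$ is $W=\bigoplus_{\lambda\in\Lambda}W_\lambda$, where $W_\lambda=\{w\in\mathbb C^{1\times p}:wA=\lambda w\}$. So the rank equality says that $w\mapsto wB$ is injective on $W$. When $\rho(A)\le1$, stabilizability asks for this only on each $W_\lambda$ separately. The dimension of $W$ is the number of complex Jordan blocks of $A$ on the unit circle.

### 2.2. Signed digraph

There are a leader $v_0$ and followers $v_1,\dots,v_n$. The edge from $v_j$ to $v_i$ has weight $a_{ij}\in\mathbb R$. As in [1], we use the following conditions.

**C1.** There are signs $s_i=\pm1$, with $s_0=1$, such that $s_is_ja_{ij}\ge0$ for all $i,j$.

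**C2.** Every follower is reachable from the leader.

For time-varying weights $a_{ij}(k)$, let $\mathfrak S(n,\underline\varrho,\overline\varrho,h)$ be the class of sequences whose nonzero weights have modulus in $[\underline\varrho,\overline\varrho]\subset(0,\infty)$ and which satisfy the following.

**C3.** Condition C1 holds at all instants with the same signs.

**C4.** The union of the digraphs over any $h$ consecutive instants satisfies C2.

### 2.3. Asynchronous setting

The agents obey $x_0(k+1)=Ax_0(k)$ and $x_i(k+1)=Ax_i(k)+Bu_i(k)$, where
$$u_i(k)=K\sum_{j=0}^n|a_{ij}(k)|\big[\operatorname{sgn}(a_{ij}(k))x_j(k)-x_i(k)\big],\qquad K\in\mathbb R^{q\times p}.$$
The errors $e_i=s_ix_i-x_0$ satisfy
$$e(k+1)=\big[I_n\otimes A-\mathscr H(k)\otimes BK\big]e(k).\tag{2.2}$$
Here $\mathscr H(k)$ has diagonal entries $\sum_{j=0}^n|a_{ij}(k)|$ and off-diagonal entries $-|a_{ij}(k)|$. *Bipartite tracking* means that $e(k)\to0$ for every initial state. The signs do not appear in (2.2), so the positively weighted networks built below may be given any balanced signature.

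A *clock with bound $h$* is a sequence $\theta_i(k)\in\{0,1\}$ that equals $1$ at least once in any $h$ consecutive instants. On a fixed digraph there are two ways to use one clock per agent:

- *receiver clocks:* $a_{ij}(k)=\theta_i(k)a_{ij}$;
- *sender clocks:* $a_{ij}(k)=\theta_j(k)a_{ij}$.

Receiver clocks give protocol (6.2) of [1], except that we do not force all clocks to tick at the initial instant.

**Definition 2.1.** The pair $(A,B)$ is *trackable* under receiver (sender) clocks if, for every digraph satisfying C1 and C2 and every $h$, some gain $K$ achieves bipartite tracking for all receiver (sender) clocks with bound $h$.

### 2.4. Some results about matrix products

The next two lemmas are standard; compare [1, 12] and [13].

**Lemma 2.2.** *For a sequence in $\mathfrak S(n,\underline\varrho,\overline\varrho,h)$, put $\psi=1/(2n\overline\varrho)$ and $Q(k)=I_n-\psi\mathscr H(k)$. Then each $Q(k)$ is sub-stochastic, and*
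$$\|Q(k+nh-1)\cdots Q(k)\|_\infty\le1-(\psi\underline\varrho)^{nh}.$$

*Proof.* Append the leader as an absorbing state. This gives stochastic matrices with positive diagonals whose positive entries are at least $\psi\underline\varrho$. Consider the rows of the product that have a positive entry in the leader's column. This set never shrinks, and by C4 it grows in every $h$ steps until it contains all rows. After $nh$ steps each entry of that column is at least $(\psi\underline\varrho)^{nh}$. ∎

**Lemma 2.3.** *Let $\mathcal M_0,\mathcal M_1$ be finite sets of matrices. Suppose that all solutions of $x(k+1)=M(k)x(k)$ with $M(k)\in\mathcal M_{k\bmod2}$ tend to zero. Then the system is uniformly exponentially stable for $M(k)\in\operatorname{conv}\mathcal M_{k\bmod 2}$.*

*Proof.* Every infinite product from the finite set $\mathcal M_1\mathcal M_0$ has an initial segment of norm at most $1/2$. By König's lemma, the shortest such segments have bounded length. Cutting a product into such segments gives a uniform exponential bound. The bound extends to the convex hulls because the norm of a product is convex in each factor. ∎

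## Part I

We first show that a single design covers all agents satisfying the rank condition.

## 3. Bipartite tracking of general linear MASs under the rank condition

Assume (2.1). By the real Jordan form, $A$ is similar to the direct sum of a Schur matrix and chains
$$\begin{aligned}y_{j,1}(k+1)&=R_jy_{j,1}(k)+B_{j,1}u(k),\\ y_{j,i}(k+1)&=R_j\big(y_{j,i}(k)+y_{j,i-1}(k)\big)+B_{j,i}u(k),\qquad 2\le i\le m_j,\end{aligned}$$
where each $R_j$ is $\pm1$ or a plane rotation. The space $W$ consists of the linear functionals of the variables $y_{j,1}$. Hence the matrix $B_1$ obtained by stacking the $B_{j,1}$ has full row rank.

Let $R=\operatorname{diag}(R_j)$, take $\psi$ from Lemma 2.2, and let $0<\epsilon\le1$. Define
$$z_j=\sum_{i=1}^{m_j}\binom{m_j-1}{i-1}\epsilon^{i-1}y_{j,i},\qquad Kx=\psi B_1^T(B_1B_1^T)^{-1}Rz.\tag{3.1}$$
If $\Lambda$ is empty, take $K=0$. The variable $z$ extends the combination of position and velocity in [1, Section 5], using the scaling of low-gain feedback [14].

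**Theorem 3.1.** *Suppose that (2.1) holds, and fix $n,\underline\varrho,\overline\varrho,h$. For all sufficiently small $\epsilon>0$, the gain (3.1) makes (2.2) uniformly exponentially stable over $\mathfrak S(n,\underline\varrho,\overline\varrho,h)$. In particular, $(A,B)$ is trackable under both receiver and sender clocks.*

*Proof.* The Schur part is driven by $u$ and is not fed back, so it can be omitted. Put $\xi_{j,i}=\epsilon^{i-1}y_{j,i}$ for $i\ge2$, so that $y_{j,1}=z_j-\sum_{i\ge2}\binom{m_j-1}{i-1}\xi_{j,i}$. Use the coordinates $(z,\xi)$ for each error $e_i$ and stack them. Since $u=O(|z|)$, system (2.2) becomes
$$\begin{aligned}z(k+1)&=(Q(k)\otimes R)z(k)+O\big(\epsilon(|z(k)|+|\xi(k)|)\big),\\ \xi(k+1)&=(I_n\otimes\Xi)\xi(k)+O\big(\epsilon|z(k)|\big).\end{aligned}\tag{3.2}$$
Here $\Xi=\operatorname{diag}\big((I+\epsilon G_j)\otimes R_j\big)$, and $G_j$ is a companion matrix of $(s+1)^{m_j-1}$. The implied constants are independent of $\epsilon$ and of the sequence in $\mathfrak S$.

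By Lemma 2.2 and the orthogonality of $R$, products of the matrices $Q(k)\otimes R$ decay at a uniform exponential rate. Since $G_j+I$ is nilpotent, it is similar to a matrix of norm at most $1/2$. Hence $\|\Xi^k\|\le c_0(1-\epsilon/2)^k$.

Let $Z$ and $X$ be the sums of $|z(k)|$ and $|\xi(k)|$ over a finite interval starting at $k_0$. Variation of constants in (3.2) gives
$$Z\le c|z(k_0)|+c\epsilon(Z+X),\qquad X\le c\epsilon^{-1}|\xi(k_0)|+cZ,$$
with $c$ independent of $\epsilon$. Fix $\epsilon$ with $c(1+c)\epsilon\le1/2$. Then $\sum_{k\ge k_0}|e(k)|\le c_1|e(k_0)|$ for all $k_0$, with a uniform constant $c_1$. These tail sums therefore shrink by the factor $1-1/c_1$ at each step, which proves exponential stability.

Finally, on a digraph satisfying C1 and C2, all clocks with bound $h$ produce sequences in one class $\mathfrak S$. ∎

**Remark 3.2.** Uniform exponential stability survives small perturbations of $A$. So for given network bounds, the same gain also serves all sufficiently close system matrices, including strictly unstable ones.

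**Example 3.3.** For the second-order agent $A=\begin{pmatrix}1&\tau\\0&1\end{pmatrix}$, $B=\begin{pmatrix}0\\\tau\end{pmatrix}$, formula (3.1) gives $K=\frac\psi\tau(\epsilon/\tau,\ 1)$. For orthogonal $A$ and $B$ of full row rank, it gives the gain $\psi B^T(BB^T)^{-1}A$ of [1]. The resonant agent $A=\begin{pmatrix}R&0\\R&R\end{pmatrix}$, $B=\begin{pmatrix}I_2\\0\end{pmatrix}$, with $R$ a plane rotation, also satisfies (2.1).

## Part II

To prove necessity, we take gains that work on larger and larger networks and study the limits of their closed-loop transfer functions. In both clock models, an interaction between two eigenvalues $\lambda,\lambda'\in\Lambda$ must be balanced by one at the mirror point $\lambda^2/\lambda'$. After a suitable sampling, the finite set $\Lambda$ cannot supply all the mirror points.

## 4. Two reductions

**Lemma 4.1.** *Let $(A,B)$ be trackable under one of the two kinds of clocks.*

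1) *The pair is stabilizable and $\rho(A)\le1$.*
2) *For every $L\ge1$, the pair $(A^L,A^{L-1}B)$ is trackable under the same kind of clocks, and it satisfies (2.1) if and only if $(A,B)$ does.*

*Proof.* 1) A network with one follower gives stabilizability. Next take a directed ring of $N$ followers, with weight $r\in(0,1)$ from the predecessor and $1-r$ from the leader, and let all clocks always tick. Then some $K$ makes $A-(1-r\zeta)BK$ Schur whenever $\zeta^N=1$.

For $k<N$, the polynomial $f(\zeta)=\operatorname{tr}(A-(1-r\zeta)BK)^k$ has degree at most $k$ and is bounded by $p$ at the $N$th roots of unity. Its coefficients are therefore bounded by $p$, and
$$|\operatorname{tr}A^k|=|f(1/r)|\le p(k+1)r^{-k}.$$
Since $N$ and $r$ are arbitrary, $|\operatorname{tr}A^k|\le p(k+1)$ for all $k$. Hence $\rho(A)\le1$.

2) Let the clocks tick only at multiples of $L$. Observed at those instants, (2.2) is the error system of $(A^L,A^{L-1}B)$, and bound $h$ for this system corresponds to bound $hL$ for the original one. The space $W$ is the same for $A^L$ as for $A$, because $z^L-\mu$ has simple roots when $|\mu|=1$. Finally, $w\mapsto wA^{L-1}$ is a bijection of $W$. ∎

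Take $L$ to be the order of the torsion subgroup of the multiplicative group generated by $\Lambda$. By Lemma 4.1, in proving necessity we may assume that
$$\text{the group generated by }\Lambda\text{ is torsion-free.}\tag{4.1}$$
This group is then free abelian of finite rank. It does not contain $-1$, and it has a lexicographic order $\prec$ compatible with multiplication. In particular,
$$\lambda'\prec\lambda\quad\Longrightarrow\quad\lambda\prec\lambda^2/\lambda'.\tag{4.2}$$

## 5. Bipartite tracking of general linear MASs with sender clocks

In Lemmas 5.1, 5.2 and 5.4, the pair $(A,B)$ is assumed to be trackable under sender clocks. We first show that one fixed network can imitate arbitrary complex couplings of norm less than one.

**Lemma 5.1.** *For every $n$ and $r\in(0,1)$ there is a gain $K$ such that all solutions of*
$$x(k+1)=\big[I_n\otimes(A-BK)+P(k)\otimes BK\big]x(k)\tag{5.1}$$
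*tend to zero whenever $P(k)\in\mathbb C^{n\times n}$ and $\|P(k)\|_\infty\le r$ for all $k$.*

*Proof.* Choose $M\ge3$ and $r'$ with $r/\cos(\pi/M)<r'<1$, and let $\omega=e^{2\pi\mathrm i/M}$. The convex hull of the powers of $\omega$ contains the disc of radius $\cos(\pi/M)$. So any $P$ with $\|P\|_\infty\le r$ can be written as $P=\sum_{s=0}^{M-1}\omega^sP_s$, where the $P_s$ are nonnegative and $\sum_sP_s$ has row sums at most $r/\cos(\pi/M)$.

Adding the same matrix to every $P_s$ does not change $P$. We may therefore make these row sums equal to $r'$ and all entries lie in $[1/h,1]$, with an integer $h$ independent of $P$. Put $\tilde P=\sum_sC_M^s\otimes P_s$. If $C_Mv=\omega v$, then $\tilde P(v\otimes x)=v\otimes Px$. It thus suffices to stabilize (2.2) for $\mathscr H(k)=I-\tilde P(k)$. This is a network of $nM$ followers with leader weights $1-r'$ and all other weights in $[1/h,1]$.

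Build a fixed digraph with followers $(i,l,c)$, where $1\le i,l\le nM$ and $c\in\mathbb Z_h$. Follower $(i,l,c)$ hears the leader with weight $1-r'$, and hears every $(j,i,c')$ with $j\ne i$ with weight $1/h$. Let $K$ work on this digraph for sender clocks with bound $h$.

Let the leader always tick. Let $(j,i,c)$ tick when $k\equiv c\pmod h$, and also at an arbitrary set of instants depending only on $(i,j)$. Followers with the same first index stay equal if they start equal. Their common errors obey (2.2), with the weight from $j$ to $i$ chosen freely from $\{1/h,1\}$ at every instant. Lemma 2.3 extends convergence to all weights in $[1/h,1]$. ∎

For $m\ge2$, let $K_m$ be the gain of Lemma 5.1 for $n=m$ and $r=r_m=1-1/m$. It also works for smaller $n$, and $A-BK_m$ is Schur. Define
$$T_m(z)=K_m(zI-A+BK_m)^{-1}B,\qquad |z|\ge1.$$

**Lemma 5.2.** *Let $v_\alpha\in\mathbb C^n$ be orthonormal vectors, let $|\zeta_\alpha|=1$, and let $c_{\alpha\beta}\in\mathbb C$. Suppose that*
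$$P(k)=\sum_{\alpha,\beta}c_{\alpha\beta}(\zeta_\alpha/\zeta_\beta)^kv_\alpha v_\beta^*$$
*satisfies $\|P(k)\|_\infty\le\kappa$ for all $k$. Then, for $m\ge n$, the block matrix $[c_{\alpha\beta}T_m(\zeta_\beta)]$ has spectral radius at most $\kappa/r_m$.*

*Proof.* Suppose that $(u_\alpha)$ is an eigenvector with eigenvalue $\mu$, where $|\mu|>\kappa/r_m$. Put $x_\alpha=(\zeta_\alpha I-A+BK_m)^{-1}Bu_\alpha$. These vectors are not all zero, since $K_mx_\alpha=T_m(\zeta_\alpha)u_\alpha$ and $\mu\neq0$. Substitution shows that $\sum_\alpha\zeta_\alpha^kv_\alpha\otimes x_\alpha$ solves (5.1) with coupling $P(k)/\mu$. This solution has constant nonzero Euclidean norm, contradicting Lemma 5.1. ∎

Taking the standard basis and a cyclic permutation $[c_{\alpha\beta}]$ gives
$$\rho\big(T_m(z_l)\cdots T_m(z_1)\big)\le r_m^{-l}\qquad(|z_j|=1,\ m\ge l).\tag{5.2}$$
The matrices $T_m(z)$ themselves may be unbounded, so we take limits of traces.

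**Lemma 5.3** (see [15, 16]). *Consider a sequence of finite tuples of complex $q\times q$ matrices, all of the same length, along which the trace of every word converges. Then there is one tuple whose words have these limits as traces.*

Indeed, finitely many traces of words generate the invariants of simultaneous conjugation [15]. The map given by these generators has closed image, since the quotient map of a reductive group action is surjective [16].

Let $\mathcal Z=\{\lambda^2/\lambda':\lambda,\lambda'\in\Lambda\}$, which contains $\Lambda$. By (5.2), along a subsequence the traces of all words in $T_m(z)$, $z\in\mathcal Z$, converge. Let $T(z)$, $z\in\mathcal Z$, be the tuple given by Lemma 5.3. Every word in it has trace of modulus at most $q$. Characteristic polynomials are determined by traces of powers, so Lemma 5.2 holds for $T$ with $r_m$ replaced by $1$.

Let $\Pi(z)$ be the spectral projection of $T(z)$ for the eigenvalue $1$. Since
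$$|\det(I-T_m(z))|=\frac{|\det(zI-A)|}{|\det(zI-A+BK_m)|}\ge2^{-p}|\det(zI-A)|$$
on the unit circle, we have
$$\Pi(z)=0\qquad(z\in\mathcal Z\setminus\Lambda).\tag{5.3}$$

**Lemma 5.4.** *Let $z_0,\dots,z_l\in\Lambda$ with $l\geq1$, and put $z_j'=z_0^2/z_j$. Let $U=T(z_l)\cdots T(z_1)$ and $U'=T(z_l')\cdots T(z_1')$. Then*
$$\operatorname{tr}[\Pi(z_0)U']=\overline{\operatorname{tr}[\Pi(z_0)U]}.$$

*Proof.* We apply Lemma 5.2 with $n=2l+1$ and indices $-l\le\alpha\le l$. Take $v_\alpha=n^{-1/2}(e^{2\pi\mathrm i\alpha s/n})_{s=1}^n$, and put $\zeta_j=z_j$, $\zeta_{-j}=z_j'$ for $0\le j\le l$. Let $\varepsilon=1/(4l)$, $|c|=1$ and $t\in\mathbb R$. The nonzero coefficients are
$$c_{00}=1,\quad c_{1,0}=\mathrm itc,\quad c_{-1,0}=\mathrm it\bar c,\quad c_{0,\pm l}=\varepsilon,\quad c_{j+1,j}=c_{-j-1,-j}=\varepsilon\ \ (1\le j<l).$$

Pair the terms indexed by $(\alpha,\beta)$ and $(-\alpha,-\beta)$. This shows that each entry of $nP(k)$ has the form $1+\xi+\mathrm it\eta$, with $\xi,\eta$ real, $|\xi|\le1/2$ and $|\eta|\le2$. The numbers $\xi$ sum to zero along each row, because $v_\beta\perp v_0$ for $\beta\ne0$. Since $|1+\xi+\mathrm it\eta|\le1+\xi+4t^2$, we get $\|P(k)\|_\infty\le1+4t^2$. Hence $M(t)=[c_{\alpha\beta}T(\zeta_\beta)]$ satisfies $\rho(M(t))\le1+4t^2$.

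Write $T_0=T(z_0)$ and $\Pi_0=\Pi(z_0)$. After reordering, $M(0)$ is block triangular with diagonal blocks $T_0,0,\dots,0$. Let $f(t)$ be the sum of the eigenvalues of $M(t)$ inside a small circle around $1$. It is analytic for small $t$, and
$$\operatorname{Re}f(t)\le(1+4t^2)\operatorname{rank}\Pi_0,$$
with equality at $t=0$. Therefore $\operatorname{Re}f'(0)=0$.

The blocks $(0,1)$ and $(0,-1)$ of $(xI-M(0))^{-1}$ are $\varepsilon^lx^{-l}(xI-T_0)^{-1}U$ and $\varepsilon^lx^{-l}(xI-T_0)^{-1}U'$. Thus
$$f'(0)=\frac1{2\pi\mathrm i}\oint\operatorname{tr}\big[(xI-M(0))^{-1}M'(0)\big]dx=\mathrm i\varepsilon^l\operatorname{tr}\big[\Pi_0T_0^{1-l}(cU+\bar cU')\big],$$
where $T_0$ is inverted on the range of $\Pi_0$.

The sequence $\operatorname{tr}(T_0^kU)$ is a bounded exponential polynomial. Its component with base $1$ is the polynomial $k\mapsto\operatorname{tr}(\Pi_0T_0^kU)$, which must therefore be constant. The same holds for $U'$. So the factor $T_0^{1-l}$ can be dropped, and $c\operatorname{tr}(\Pi_0U)+\bar c\operatorname{tr}(\Pi_0U')$ is real. The choices $c=1$ and $c=\mathrm i$ give the claim. ∎

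**Theorem 5.5.** *For any real pair $(A,B)$, the following are equivalent.*

1) *The rank condition (2.1) holds.*
2) *For every class $\mathfrak S(n,\underline\varrho,\overline\varrho,h)$, one static gain achieves bipartite tracking on all its members.*
3) *The pair is trackable under sender clocks.*

*Proof. Sufficiency.* Theorem 3.1 gives 1) ⇒ 2), and 3) is a special case of 2).

*Necessity.* Assume 3) and (4.1). By Hermite interpolation, there is a real polynomial $g$ with $g(0)=0$, $g(1)=1$ and $g(T(z))=\Pi(z)$ for all $z\in\mathcal Z$. Expanding $g$ and applying Lemma 5.4 to each term gives
$$\operatorname{tr}[\Pi(z_0)\Pi(z_l')\cdots\Pi(z_1')]=\overline{\operatorname{tr}[\Pi(z_0)\Pi(z_l)\cdots\Pi(z_1)]}.\tag{5.4}$$

Call a word in the $\Pi(\lambda)$, $\lambda\in\Lambda$, *mixed* if it involves at least two different eigenvalues. We claim that every mixed word has trace zero. Otherwise, choose a mixed word of nonzero trace whose largest eigenvalue under $\prec$ is as large as possible. Rotate it so that this eigenvalue is $z_0$. By (5.4) the mirrored word has nonzero trace, so by (5.3) all $z_j'$ lie in $\Lambda$. By (4.2) one of them exceeds $z_0$. This contradicts the choice and proves the claim.

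Let $N_m$ be the block matrix indexed by $\Lambda$ with zero diagonal blocks and with $(\lambda,\lambda')$ block $g(T_m(\lambda'))$ for $\lambda\ne\lambda'$. For each $k\ge1$, $\operatorname{tr}N_m^k$ converges to a sum of traces of mixed words, which is zero. Hence $\rho(N_m)\to0$.

Suppose that (2.1) fails. Since $\rho(A)\le1$ by Lemma 4.1, there are $w_\lambda\in W_\lambda$, not all zero, such that the vectors $u_\lambda=w_\lambda B$ sum to zero. From $w_\lambda(\lambda I-A+BK_m)=u_\lambda K_m$ we see that $u_\lambda\ne0$ whenever $w_\lambda\ne0$, and that $u_\lambda T_m(\lambda)=u_\lambda$. Therefore
$$\sum_{\lambda\ne\lambda'}u_\lambda\,g(T_m(\lambda'))=-u_{\lambda'}\,g(T_m(\lambda'))=-u_{\lambda'}.$$
So $-1$ is an eigenvalue of every $N_m$, a contradiction. ∎

**Remark 5.6.** Let $\rho(A)\le1$. By Theorem 5.5, the least number of inputs that makes $A$ trackable under sender clocks is $\sum_\lambda\dim W_\lambda$. Stabilizability needs only $\max_\lambda\dim W_\lambda$. For orthogonal $A$, trackability under sender clocks is equivalent to $B$ having full row rank.

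**Example 5.7.** The sampled in-plane Clohessy–Wiltshire model of relative orbital motion has two thrust inputs and three Jordan blocks on the unit circle: one drift block of size two and a conjugate pair. So on some fixed network with sender clocks, no static gain achieves tracking.

## 6. Bipartite tracking of single-input MASs with receiver clocks

Receiver clocks cannot change the relative weights that a follower gives to its neighbors, so the construction of Lemma 5.1 is unavailable. We use parametric resonance instead, a mechanism studied for given second-order protocols in [17]. The first lemma provides estimates that are uniform over all gains.

**Lemma 6.1.** *There is a constant $c_p$ such that every rational function $f$ of degree at most $p$, with no pole on an interval $J\subset(0,\infty)$, satisfies*
$$\int_J|f'(t)|\,dt\le c_p\sup_{t\in J}t|f'(t)|.$$

*Proof.* Assume that $f$ is nonconstant. Then $f'$ has at most $4p$ zeros and poles in $\mathbb C\setminus\{0\}$. Remove from $(0,\infty)$ the numbers within a factor $M$ of the modulus of one of them. The removed set has $dt/t$ measure at most $8p\log M$, and at most $4p+1$ intervals remain.

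Take $M=M(p)$ large. For complex $z$ with $|z|$ in one of these intervals, factoring $f'$ gives $zf'(z)=cz^j(1+\eta(z))$ with $|\eta|\le1/2$. The integer $j$ is nonzero, because $f'$ has zero integral around circles. So the part of $J$ in this interval contributes at most $3\sup_Jt|f'(t)|$. ∎

For the next two lemmas, assume that $q=1$ and that every digraph satisfying C1 and C2 has a gain that works for receiver clocks with bound $2$.

For rational $r\in(0,1)$, $l\ge2$ and $N\ge1$, let $\mathscr G(r,l,N)$ consist of $l$ cyclically arranged layers of $2N$ followers. Each follower hears the leader with weight $1-r$, and each member of the preceding layer with weight $r/(2N)$. Enumerate these digraphs.

Join the first $m$ of them at the leader, divide all weights by $m$, and add one follower that hears only the leader, with weight $1$. Let $\tilde K_m$ work on this network, and put $K_m=\tilde K_m/m$. Then $K_m$ works on each of the first $m$ digraphs.

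Let $\chi$, $\chi_m$ and $\tilde\chi_m$ be the characteristic polynomials of $A$, $A-BK_m$ and $A-B\tilde K_m$. Since $q=1$, we have $\chi_m=(1-1/m)\chi+\tilde\chi_m/m$. The polynomial $\tilde\chi_m$ is monic and Schur, so $\chi_m\to\chi$. Define $T_m$ from $K_m$ as in Section 5, and put $S_m=1-T_m=\chi/\chi_m$.

The matrix $\mathscr H$ of $\mathscr G(r,l,N)$ has the eigenvalues $1$ and $1-r\zeta$, where $\zeta^l=1$. Hence $\chi_m$ and $\chi_m(1-r\zeta T_m)$ are Schur for large $m$. Let $\mathcal D$ be the set of all the numbers $1/(r\zeta)$, which is dense outside the unit disc. Then
$$\text{for each }\mu\in\mathcal D\text{ and all large }m,\qquad T_m(z)\ne\mu\quad(|z|\ge1).\tag{6.1}$$
By the open mapping theorem and Hurwitz's theorem, (6.1) has the following consequence.

**(H)** If $\varphi_m$ map the right half-plane holomorphically into $\{|z|>1\}$, then every nonconstant, locally uniform, subsequential limit of $T_m\circ\varphi_m$ is bounded by $1$.

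**Lemma 6.2.**

1) *For all large $m$, $|T_m(z)|\le3$ on $|z|\ge1$.*
2) *For $\lambda\in\Lambda$, every subsequence has a further subsequence, with numbers $\epsilon_m>0$ tending to zero, along which $T_m(\lambda e^{\epsilon_m\sigma})\to1/(1+\sigma)$ locally uniformly on $\mathbb C\setminus\{0,-1\}$.*

*Proof.* 1) Otherwise, for infinitely many $m$ there is $z_m$ on the unit circle with $|T_m(z_m)|>3$. The function $f_m(t)=T_m(z_m(1+t))$ tends to zero as $t\to\infty$. So on some interval it satisfies $2\le|f_m|\le3$ and has variation at least $1$. Lemma 6.1 gives a point $t_m$ of this interval with $t_m|f_m'(t_m)|\ge1/c_p$.

By (6.1), the functions $f_m(t_m\sigma)$ omit two fixed values on the right half-plane. By Montel's theorem a subsequence converges. The limit is nonconstant and has modulus at least $2$ at $\sigma=1$, contradicting (H).

2) Write the roots of $\chi_m$ that tend to $\lambda$ as $\lambda(1-\epsilon_mc_{j,m})$, with $\max_j|c_{j,m}|=1$. Pass to a subsequence with $c_{j,m}\to c_j$. Then
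$$S_m(\lambda e^{\epsilon_m\sigma})\to S_\infty(\sigma)=\prod_j\frac{\sigma}{\sigma+c_j}$$
locally uniformly away from the points $-c_j$. By (H), $\operatorname{Re}S_\infty\ge0$ on the right half-plane. Its zero at $\sigma=0$ must therefore be simple, with positive derivative. So exactly one $c_j$ is nonzero, and it equals $1$. ∎

We now modulate the clocks. For $0<a\le1/6$, real $\Omega_m$, a sign $\varsigma=\pm1$ and a phase $\phi$, put
$$\delta_{\varsigma,\phi}(k)=\tfrac a4\big(1+\varsigma(-1)^k\big)\big(1+\cos(\Omega_mk+\phi)\big).$$
Regard $T_m$ and $S_m$ as causal convolutions on $\ell^2(\mathbb N)$, and $\delta_{\varsigma,\phi}$ as a multiplication operator. For large $m$ we have $\|T_m\delta_{\varsigma,\phi}\|\le1/2$. Define
$$\Gamma_m=\operatorname*{avg}_{\varsigma=\pm1,\ \phi\in[0,2\pi]}(I-T_m\delta_{\varsigma,\phi})^{-1},\qquad F_m=I-\Gamma_mS_m.$$

Expand the inverse in a Neumann series and each $\delta_{\varsigma,\phi}$ in exponentials. Moving the multiplier $\omega^k$ to the left through $T_m(z)$ replaces it by $T_m(\omega z)$. The average keeps only terms whose multipliers cancel. Thus $\Gamma_m$ is a causal convolution. Its coefficient of $a^j$ is a combination of products of $j$ rotations of $T_m$, with nonnegative weights of sum at most $1$. Explicitly,
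$$\Gamma_m(z)=1+\frac a4T_m(z)+a^2T_m(z)\Big[\frac{T_m(z)+T_m(-z)}{16}+\frac1{64}\sum_{\pm,\pm}T_m(\pm e^{\pm\mathrm i\Omega_m}z)\Big]+O(a^3),\tag{6.2}$$
with an absolute implied constant for $|z|\ge1$.

**Lemma 6.3.** *No open disc outside the unit disc is contained in $F_m(\{|z|>1\})$ for infinitely many $m$.*

*Proof.* On the unit circle, the real and imaginary parts of $T_m$ lie in $[-3,3]$, and each is constant or takes any value at most $2p$ times. So $T_m$ traces a curve of length at most $24p$. By the series for $\Gamma_m$, the curve $F_m(\{|z|=1\})$ has length at most a constant $\ell$ depending only on $p$.

Suppose that such a disc exists. For small $\eta>0$, it contains a finite set $\mathcal D_0\subset\mathcal D$ of more than $1+\ell/\eta$ points at mutual distance at least $3\eta$. A curve of length at most $\ell$ cannot come within $\eta$ of all these points.

Define $F_m^{(N)}$ like $F_m$, but averaging only over the $N$ phases $\phi=2\pi j/N$. The terms of order less than $N$ are unchanged, so $\|F_m^{(N)}-F_m\|\le16\cdot2^{-N}$. Fix $N$ so that this is at most $\eta/2$. For each point of $\mathcal D_0$, fix a digraph $\mathscr G(r,l,N)$ that produces it. Take one of the assumed indices $m$, so large that $K_m$ works on all these digraphs. Choose $\mu=1/(r\zeta)\in\mathcal D_0$ with
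$$|\mu-F_m(z)|\ge\eta\qquad(|z|=1).\tag{6.3}$$

Label the followers in each layer by $\alpha=(\varsigma,\phi)$. Clocks that tick whenever $\varsigma(-1)^k=-1$, and are arbitrary otherwise, have bound $2$. By Lemma 2.3, the network remains uniformly exponentially stable when $\theta_\alpha$ is replaced by $1-\delta_\alpha$.

Restrict to the invariant subspace on which the errors in each preceding layer are $\zeta$ times those in the current layer. Adding an input $v\in\ell^2$ gives
$$e_\alpha(k+1)=Ae_\alpha+B(1-\delta_\alpha)(f-y_\alpha),\qquad y_\alpha=K_me_\alpha,\qquad f=\bar y/\mu+v,$$
where $\bar y$ is the average of the $y_\alpha$. With zero initial state, all signals lie in $\ell^2$. Moreover $y_\alpha=T_m\big(f-\delta_\alpha(f-y_\alpha)\big)$, so $f-y_\alpha=(I-T_m\delta_\alpha)^{-1}S_mf$. Averaging gives $\bar y=F_m^{(N)}f$, and hence $(\mu-F_m^{(N)})f=\mu v$. Thus $\mu-F_m^{(N)}$ is surjective.

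By (6.3), every operator on the segment from $\mu-F_m^{(N)}$ to $\mu-F_m$ is bounded below by $\eta/2$. Surjectivity is preserved along such a segment, by the method of continuity [18, Theorem 5.2]. So $\mu-F_m$ is surjective. But $\mu=F_m(z_*)$ for some $|z_*|>1$, and the $z$-transform of every sequence in the range vanishes at $z_*$. This is a contradiction. ∎

**Theorem 6.4.** *A single-input pair $(A,B)$ is trackable under receiver clocks if and only if (2.1) holds. Equivalently, the pair is stabilizable, $\rho(A)\le1$, and $A$ has at most one distinct eigenvalue on the unit circle.*

*Proof.* For $q=1$, condition (2.1) forces $\dim W\le1$. When $|\Lambda|\le1$ and $\rho(A)\le1$, it is the usual stabilizability test. So the two descriptions agree.

*Sufficiency* follows from Theorem 3.1.

*Necessity.* Assume trackability and (4.1). By Lemma 4.1 it suffices to exclude $|\Lambda|\ge2$. In that case let $\lambda_0$ be the largest element of $\Lambda$, and let $\lambda_1$ be another. By (4.1) and (4.2), none of
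$$-\lambda_0,\qquad-\lambda_1,\qquad\pm\lambda_0^2/\lambda_1$$
is an eigenvalue of $A$. Since $\chi_m\to\chi$, we have $T_m\to0$ uniformly near these four points.

Let $\epsilon_{0,m},\epsilon_{1,m}$ be the scales of Lemma 6.2 for $\lambda_0,\lambda_1$, and let $\epsilon_m$ be the smaller one. Along a subsequence, $\epsilon_m/\epsilon_{j,m}\to\kappa_j$, with $\max(\kappa_0,\kappa_1)=1$. Fix a small $a$ and put
$$z_{0,m}=\lambda_0e^{\mathrm ia^3\epsilon_{0,m}},\qquad z_{1,m}=\lambda_1e^{-\mathrm i\epsilon_{1,m}},\qquad e^{\mathrm i\Omega_m}=z_{1,m}/z_{0,m}.$$
At $z=z_{0,m}e^{\epsilon_m\sigma}$ with $\operatorname{Re}\sigma>0$, Lemma 6.2 gives
$$T_m(z)\to t_0=\frac1{1+\mathrm ia^3+\kappa_0\sigma},\qquad T_m(e^{\mathrm i\Omega_m}z)\to t_1=\frac1{1-\mathrm i+\kappa_1\sigma}.$$
The other four rotations in (6.2) tend to zero. The functions $F_m(z_{0,m}e^{\epsilon_m\sigma})$ are uniformly bounded, so a subsequence converges to a holomorphic function
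$$F_\infty(\sigma)=1-(1-t_0)\Big[1+\frac a4t_0+\frac{a^2}{16}t_0^2+\frac{a^2}{64}t_0t_1+O(a^3)\Big].$$

At $\sigma=a^6$ we have $1-t_0=\mathrm ia^3+O(a^6)$ and $t_1=(1+\mathrm i)/2+O(a^6)$. Therefore
$$\operatorname{Re}F_\infty(a^6)=1+\frac{a^5}{128}+O(a^6).$$
Now let $\sigma$ be real and large. If $\kappa_0>0$, then $t_0\to0$ and $F_\infty=O(a^3)$. If $\kappa_0=0$, then $t_1\to0$ and $\operatorname{Re}F_\infty=1+O(a^6)$.

All implied constants are absolute. So for small $a$ the function $F_\infty$ is nonconstant and $|F_\infty(a^6)|>1$. By Rouché's theorem, a fixed disc around $F_\infty(a^6)$ lies in $F_m(\{|z|>1\})$ for infinitely many $m$. This contradicts Lemma 6.3. ∎

**Example 6.5.** Let $A$ be the rotation through $\vartheta\in(0,\pi)$ and let $B=(0,1)^T$. This oscillator is controllable and neutrally stable, but it is not trackable under either kind of clocks. If $\vartheta/\pi$ is irrational, then (4.1) holds without sampling, and the proof above uses only $h=2$. Hence there is one fixed digraph on which every static gain fails for some receiver clocks that never skip two consecutive instants.

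**Remark 6.6.** The necessity proofs use compactness and give no bound on the size of the obstructing digraph. The proof of Theorem 6.4 uses $q=1$ to bound $T_m$ uniformly. For several inputs under receiver clocks, we have proved that (2.1) is sufficient but not that it is necessary.

## 7. Conclusion

One rank condition explains why both integrator chains and fully actuated agents can achieve asynchronous bipartite tracking with a static gain. It characterizes all agents that can do so on every admissible network under sender clocks or switching topologies, and all single-input agents that can do so under receiver clocks. It remains to decide its necessity for multi-input agents under receiver clocks, and to find the smallest obstructing networks.
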